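# A short proof of asymptotic normality in smoothed quantile regression for censored residual life

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Caplan and Kang (2022) showed that the induced smoothed estimator for quantile regression of censored residual life is consistent and asymptotically normal, with the same limit as its non-smooth counterpart. We give a short, self-contained proof that treats both estimators at once. The Kaplan–Meier weighted score is written exactly as a sum of bounded discrete-time martingale differences, so the Kaplan–Meier estimator never has to be expanded. The smoothed objective function is jointly convex in the regression parameter and the smoothing scale, and smoothing only adds a constant to its quadratic limit. The argument needs no derivative of the error density and allows a data-dependent smoothing matrix.

## 1 Introduction

For a patient who is still event-free at a follow-up time $t_0$, the relevant outcome is the time that remains. Quantiles of this residual life can often be estimated when follow-up is too short to identify the mean. Regression methods for them were developed by Jung et al. (2009), Kim et al. (2012) and Li et al. (2016), and were extended to multivariate failure times by Yu et al. (2025). The estimating functions involved are step functions of the regression parameter.

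Induced smoothing (Brown and Wang 2005) removes the steps by averaging over a small normal perturbation of the parameter. Johnson and Strawderman (2009) studied it for the accelerated failure time model, and Pang et al. (2012) for censored quantile regression. Kim, Caplan and Kang (2022), henceforth KCK, applied it to residual life. Their Theorem 1 states that the smoothed estimator is consistent and has the same normal limit as the non-smooth one.

The proof sketched by KCK takes the limit theory of the non-smooth estimator from Li et al. (2016). It then compares the two estimating functions, using the martingale integral representation of the Kaplan–Meier estimator, the functional delta method, a functional central limit theorem, the Kolmogorov–Chentsov theorem and a lemma of Lin (2000). A further argument, drawing on Pang et al. (2012), shows that the smoothed slope matrix converges.

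Our proof uses none of these steps and assumes nothing about the non-smooth estimator. It rests on two observations.

1. When a subject is censored, its weight is shared equally among the others at risk. The censored subject is a uniformly random member of the risk set, so every weighted sum evolves as a discrete martingale. This yields both the consistency of the weights and the normal limit of the score.
2. Locally, the objective function is a convex function with a quadratic limit. Averaging a quadratic over a centered perturbation does not move its minimizer.

Both have antecedents. The sharing of weights is the redistribution algorithm of Efron (1967), whose relation to inverse weighting is explained by Satten and Datta (2001) and Strawderman and Baer (2023). The decomposition into a complete-data term and a censoring martingale is familiar as an asymptotic expansion (Robins and Rotnitzky 1992; Bang and Tsiatis 2000; Overgaard 2024), and normal limits for such sums are known (Stute 1996). We use a finite-sample form of the decomposition, which has no remainder. The convexity method is that of Pollard (1991) and Hjort and Pollard (1993). Smoothed convex objectives appear in Johnson and Strawderman (2009) and Fernandes et al. (2021), and joint convexity in location and scale is known in variational inference (Challis and Barber 2013). The contribution here is the proof obtained by combining these ideas.

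Section 2 defines the model and the estimators, Section 3 states the theorem, and Section 4 discusses the argument. The full proof is in Appendix A.

## 2 Model and Estimation

### 2.1 Semiparametric quantile regression model

Let $(T_i,C_i,X_i)$, $i=1,\dots,n$, be independent copies of a failure time $T$, a censoring time $C$ and a covariate vector $X\in\mathbb R^p$ that includes the intercept. As marginal Kaplan–Meier weighting presupposes, $C$ is independent of $(T,X)$. The data are $Z_i=\min(T_i,C_i)$, $\delta_i=I[T_i\le C_i]$ and $X_i$.

Fix $\tau\in(0,1)$ and $t_0\ge0$. On $\{T>t_0\}$ the model is
$$\log(T-t_0)=X^\top\beta_0+\epsilon,\qquad P(\epsilon\le0\mid X,\,T>t_0)=\tau .$$

Put $R_i=I[Z_i>t_0]$ and $Y_i=\log(Z_i-t_0)$. KCK write both $I[Z_i>t_0]$ and $I[Z_i\ge t_0]$; these differ only where $Y_i$ is undefined. Let $G(t)=P(C>t)$, let $\hat G$ be its Kaplan–Meier estimator, and define
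$$\hat w_i=R_i\delta_i\frac{\hat G(t_0)}{\hat G(Z_i)},\qquad w_i=R_i\delta_i\frac{G(t_0)}{G(Z_i)} .$$
A term multiplied by a vanishing indicator is taken to be zero. We write $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x^{\otimes2}=xx^\top$.

### 2.2 Estimation via non-smooth functions

The non-smooth estimating function and its convex objective function are
$$U(\beta)=n^{-1}\sum_{i=1}^nX_i\{\hat w_iI[Y_i\le X_i^\top\beta]-\tau R_i\},$$
$$Q(\beta)=\sum_{i=1}^n\{\hat w_i(X_i^\top\beta-Y_i)_+-\tau R_iX_i^\top\beta\}.$$
Let $\hat\beta_{NS}$ be any minimizer of $Q$.

This is the estimator that KCK define through their $L_1$ criterion (4). With its three terms on a common scale, as is needed for its derivative to be proportional to $U$, that criterion is
$$\sum_i\hat w_i|Y_i-X_i^\top\beta|+\Big|M+\beta^\top\sum_i\hat w_iX_i\Big|+\Big|M-2\tau\beta^\top\sum_iR_iX_i\Big|,$$
where $M$ is taken large enough to bound the two linear forms. Since $|x|+x=2x_+$, it then equals $2Q(\beta)$ plus a constant.

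### 2.3 Estimation via induced smoothed functions

For a positive definite matrix $H$, the estimator $\hat\beta_{IS}$ is any zero of
$$\tilde U(\beta,H)=n^{-1}\sum_{i=1}^nX_i\left\{\hat w_i\,\Phi\!\left(\frac{X_i^\top\beta-Y_i}{(X_i^\top HX_i)^{1/2}}\right)-\tau R_i\right\},$$
where $\Phi$ is the standard normal distribution function.

Let $W\sim N(0,I_p)$ be independent of everything else, let $E_W$ average over $W$ alone, and put
$$\tilde Q(\beta,H)=E_W\,Q(\beta+H^{1/2}W).$$
This function is convex in $\beta$. For positive definite $H$ its gradient is $n\tilde U(\beta,H)$, so the zeros of $\tilde U(\cdot,H)$ are exactly its minimizers. Also $\tilde Q(\cdot,0)=Q$. Thus both estimators minimize $\tilde Q(\cdot,H)$, the non-smooth one being the case $H=0$.

## 3 Asymptotic properties

We assume the following, for some positive constants $\nu$, $K$, $M_c$ and $c_0$.

**C1** Given $X$ and $T>t_0$, the error $\epsilon$ has a density $g(\cdot\mid X)$ that is continuous at $0$ and satisfies
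$$g_\nu(e\mid X):=g(e\mid X)\,I[t_0+\exp(X^\top\beta_0+e)<\nu]\le K .$$
Also, $P(T>\nu)>0$.

**C2** (a) $A=E\{RXX^\top g(0\mid X)\}$ is positive definite. (b) $\|X\|\le M_c$.

**C3** (a) $P(C>\nu)=0$ and $P(C=\nu)\ge c_0$. (b) $t_0+\exp(X^\top\beta_0)<\nu$ almost surely.

These follow from the conditions of the same names in KCK.

- KCK require a density that is bounded above and away from zero and has a bounded derivative. They describe it as the density of $T-t_0$ and use it as that of $\epsilon$. Either reading gives C1, because the Jacobian $\exp(X^\top\beta_0+e)$ is continuous and is below $\nu$ on the range concerned. Their lower bound gives $P(T>\nu)>0$, and Remark 1 shows that even this can be dropped.
- Their matrix in C2(a) differs from $A$ by a positive scalar factor inside the expectation, which does not affect positive definiteness.
- Their C3(b) is the weak inequality for a generic parameter value $\beta$. Applying it to $\beta_0$ with a slightly larger intercept gives ours. The weak inequality at $\beta_0$ alone would not suffice for their theorem. Indeed, if $X=1$, $t_0=0$ and $C=\nu=e^{\beta_0}$, then $\tilde U$ has no zero when $\sum_i\delta_i\le n\tau$, an event whose probability tends to $1/2$.

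Define $S_n=n^{1/2}U(\beta_0)$ and
$$V=\tau(1-\tau)E(RXX^\top)+G(t_0)^2\int_{(t_0,\nu)}P(T\ge s)\operatorname{Var}\big(XI[\epsilon\le0]\,\big|\,T\ge s\big)\,d\{1/G(s)\}.\tag{1}$$
The matrix $V$ is finite, because $X$ is bounded and $G\ge c_0$ on $(t_0,\nu)$.

**Theorem 1** *Assume C1–C3. Let $H$ be positive definite, possibly data-dependent, with $H=O_p(n^{-1})$. Then $\hat\beta_{IS}$ and $\hat\beta_{NS}$ exist with probability tending to one, and for any choice of them*
$$n^{1/2}(\hat\beta_{IS}-\beta_0)=-A^{-1}S_n+o_p(1),\qquad n^{1/2}(\hat\beta_{NS}-\beta_0)=-A^{-1}S_n+o_p(1).$$
*Moreover, $S_n\xrightarrow{d}N(0,V)$. Hence both estimators are consistent, and $n^{1/2}(\hat\beta_{IS}-\beta_0)$ and $n^{1/2}(\hat\beta_{NS}-\beta_0)$ have the same limit $N(0,A^{-1}VA^{-1})$.*

Theorem 1 of KCK follows on taking $H=O(n^{-1})$.

## 4 Discussion

The convexity method alone would still leave the main difficulty, which is the estimation of $G$. The usual treatment expands $\hat G-G$ with a uniform $o_p(n^{-1/2})$ remainder and then reduces a double sum to a single one. Identity (3) below replaces both steps. No rate of convergence for $\hat G$ is used, and its consistency follows from the same identity. The censoring distribution may have atoms.

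Smoothing requires no separate argument. One mean and variance calculation covers $H=0$ and $H\ne0$ together, and joint convexity makes the result uniform in $nH$ on bounded sets. There is no preliminary consistency step, no comparison of $\tilde U$ with $U$, and no analysis of the derivative of $\tilde U$.

The two terms of (1) are the variance without censoring after $t_0$ and the additional variance due to such censoring. For $t_0=0$ they agree in form with the variance that Overgaard (2024, Corollary 1) finds for regression with a weighted outcome. Like the theorem of KCK, ours concerns fixed $\tau$ and $t_0$ and does not address their resampling estimator of the variance.

## Appendix A. Proof of Theorem 1

Besides the law of large numbers and the Glivenko–Cantelli theorem, we use two standard results.

**Convexity lemma** (Andersen and Gill 1982; Pollard 1991; Hjort and Pollard 1993, Lemma 1). *If random convex functions on $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then they converge in probability uniformly on compact sets.*

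**Martingale central limit theorem** (McLeish 1974, Theorem 2.3, with the Cramér–Wold device). *For each $n$, let $\zeta_{n1},\dots,\zeta_{n,2n}$ be martingale differences in $\mathbb R^p$, bounded by a constant free of $n$. If $n^{-1}\sum_k\zeta_{nk}^{\otimes2}\xrightarrow{p}V$ with $V$ nonrandom, then $n^{-1/2}\sum_k\zeta_{nk}\xrightarrow{d}N(0,V)$.*

By C1, almost surely no failure time beyond $t_0$ equals $\nu$ or a censoring time. We ignore null events. In particular, $\hat w_i$ and $w_i$ vanish together, and they vanish unless $R_i=1$ and $T_i<\nu$.

### A.1 The weights and the score

**Lemma 1** (a) $\max_{i:\,w_i>0,\;T_i<\nu}|\hat w_i/w_i-1|\xrightarrow{p}0$. (b) $S_n\xrightarrow{d}N(0,V)$.

*Proof.* **Step 1: a time scale without tied censoring times.** Let $F(t)=P(C\le t\mid C>t_0)$, $b=F(\nu-)<1$ and $O_i=(T_i,X_i,R_i)$. Given $O_1,\dots,O_n$, the $C_i$ with $R_i=1$ are independent with distribution function $F$. By the quantile transformation we may take them to be $C_i=F^{-1}(C_i^*)$, where $C_1^*,\dots,C_n^*$ are independent uniform variables on $(0,1)$, independent of the $O_i$. Put $T_i^*=R_i\{F(T_i)\wedge b\}$.

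Say that subject $i$ is *lost* at time $C_i^*$ if $C_i^*\le T_i^*$. The lost subjects are those censored in $(t_0,\nu)$. Let $v_1<v_2<\cdots$ be the loss times and $J_k$ the subject lost at $v_k$. Set $v_k=\infty$ and $J_k=0$ if there is no $k$th loss. For $0\le v\le b$ define
$$\mathcal R(v)=\{i:T_i^*\wedge C_i^*\ge v\},\qquad m_k=|\mathcal R(v_k)|,\qquad\Gamma(v)=\prod_{k:\,v_k\le v}\Big(1-\frac1{m_k}\Big).$$

If $d$ of $m$ subjects at risk are censored at the same original time, they give consecutive losses with risk sets of sizes $m,m-1,\dots,m-d+1$. Their factors telescope to the Kaplan–Meier factor $1-d/m$. Hence $\hat G(t)=\hat G(t_0)\Gamma(F(t))$ on $(t_0,\nu)$, and
$$\hat w_i=\frac{I[C_i^*>T_i^*]}{\Gamma(T_i^*)},\qquad w_i=\frac{I[C_i^*>T_i^*]}{1-T_i^*}\qquad\text{if }R_i=1\text{ and }T_i<\nu .\tag{2}$$

Let $2c=P(T^*=b<C^*)$, which is positive since $P(T>\nu)>0$. Let $\mathcal E_n$ be the event that at least $cn$ subjects have $T_i^*=b<C_i^*$, so that $P(\mathcal E_n)\to1$. These subjects are always at risk and are never lost. Thus $m_k-1\ge cn$ at every loss on $\mathcal E_n$.

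**Step 2: an exact identity.** Let $f_i=f(O_i)$ for a bounded function $f$, and let $\bar f(v)$ be the average of the $f_i$ over $\mathcal R(v)$. For $k=1,\dots,n$ put
$$\xi_k=\frac{\bar f(v_k)-f_{J_k}}{\Gamma(v_k)}\quad\text{if }v_k<\infty\text{ and }m_k-1\ge cn,$$
and $\xi_k=0$ otherwise. Since $m_{j+1}\le m_j-1$, telescoping gives $\Gamma(v_k)\ge(m_k-1)/n$. Hence $\|\xi_k\|\le2c^{-1}\sup\|f\|$.

On $\mathcal E_n$ we have
$$\sum_{i=1}^n\frac{I[C_i^*>T_i^*\wedge v]}{\Gamma(T_i^*\wedge v)}\,f_i=\sum_{i=1}^nf_i+\sum_{k:\,v_k\le v}\xi_k,\qquad0\le v\le b.\tag{3}$$
Indeed, the two sides agree at $v=0$ and change only at loss times. At $v_k$, only the terms on the left with $i\in\mathcal R(v_k)$ change. Their sum passes from
$$\frac{m_k\bar f(v_k)}{\Gamma(v_k-)}=\frac{(m_k-1)\bar f(v_k)}{\Gamma(v_k)}\qquad\text{to}\qquad\frac{m_k\bar f(v_k)-f_{J_k}}{\Gamma(v_k)},$$
which is a jump of $\xi_k$.

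**Step 3: the $\xi_k$ are martingale differences.** Let $\mathcal F_{k-1}$ be generated by $O_1,\dots,O_n$, by $J_1,\dots,J_{k-1}$ and by $v_1,\dots,v_k$. It determines
$$\mathcal R(v_k)=\{i:T_i^*\ge v_k\}\setminus\{J_1,\dots,J_{k-1}\},$$
as well as $m_k$, $\bar f(v_k)$ and $\Gamma(v_k)$.

Interchanging $C_i^*$ and $C_j^*$ preserves the joint distribution. On the event $\{i,j\in\mathcal R(v_k)\}$, it leaves the generators of $\mathcal F_{k-1}$ unchanged and interchanges the events $\{J_k=i\}$ and $\{J_k=j\}$. So, given $\mathcal F_{k-1}$ and $v_k<\infty$, the index $J_k$ is uniform on $\mathcal R(v_k)$. Therefore $E(\xi_k\mid\mathcal F_{k-1})=0$, and $\xi_k$ is $\mathcal F_k$-measurable.

**Step 4: proof of (a).** Fix $v\in[0,b]$ and take $f_i=I[T_i^*\ge v]$. Since $\{v_k\le v\}\in\mathcal F_{k-1}$, the last sum in (3) has mean zero and variance $O(n)$. Dividing (3) by $n$ gives
$$\frac{(1-v)P(T^*\ge v)+o_p(1)}{\Gamma(v)}=P(T^*\ge v)+o_p(1).$$
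As $P(T^*\ge v)\ge2c$, we obtain $\Gamma(v)\xrightarrow{p}1-v$. The convergence is uniform on $[0,b]$, because $\Gamma$ is monotone and the limit is continuous. Now (a) follows from (2) and $b<1$.

**Step 5: proof of (b).** Take $f_i=R_iX_iI[\epsilon_i\le0]$. By C3(b), this vanishes unless $R_i=1$ and $T_i<\nu$. So (2), and (3) at $v=b$, give
$$n^{1/2}S_n=\sum_{i=1}^nR_iX_i\{I[\epsilon_i\le0]-\tau\}+\sum_{k=1}^n\xi_k\qquad\text{on }\mathcal E_n .$$
The right side is a sum of $2n$ bounded martingale differences: reveal $O_1,\dots,O_n$ one at a time, with $v_1$ revealed alongside $O_n$, and continue with $\mathcal F_1,\dots,\mathcal F_n$. It remains to find the limit of the normalized sum of their outer squares.

By the law of large numbers, the first $n$ terms contribute $\tau(1-\tau)E(RXX^\top)$. For the others, apply the Glivenko–Cantelli theorem to the numerator and denominator of $\bar f$. It gives $\bar f(v)\to\mu(v):=E(f\mid T^*\ge v)$ uniformly on $[0,b]$. Together with Step 4, this yields
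$$\begin{aligned}\frac1n\sum_k\xi_k^{\otimes2}&=\frac1n\sum_{i=1}^nI[C_i^*\le T_i^*]\frac{\{f_i-\mu(C_i^*)\}^{\otimes2}}{(1-C_i^*)^2}+o_p(1)\\&\xrightarrow{p}\int_0^bP(T^*\ge v)\operatorname{Var}(f\mid T^*\ge v)\frac{dv}{(1-v)^2}.\end{aligned}$$
Under $s=F^{-1}(v)$, the event $\{T^*\ge v\}$ becomes $\{C>t_0,\,T\ge s\}$, and $dv/(1-v)^2$ becomes $G(t_0)\,d\{1/G(s)\}$. The integral is therefore the second term of (1), and the martingale central limit theorem gives (b). ∎

### A.2 The quadratic limit

Define
$$\Delta(e,h)=(h-e)_+-(-e)_+-hI[e\le0].$$
This function is convex in $h$. It equals $|h-e|$ for $e$ between $0$ and $h$, and is zero elsewhere (compare Hjort and Pollard 1993, Section 3A). For $u\in\mathbb R^p$ and $B\in\mathbb R^{p\times p}$ put
$$D_n(u,B)=\sum_{i=1}^n\hat w_i\,E_W\,\Delta\big(\epsilon_i,\;n^{-1/2}X_i^\top(u+BW)\big).$$
We have $E_WW=0$, and $Y_i=X_i^\top\beta_0+\epsilon_i$ whenever $\hat w_i>0$. Hence
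$$\tilde Q(\beta_0+n^{-1/2}u,H)=Q(\beta_0)+u^\top S_n+D_n\big(u,(nH)^{1/2}\big).\tag{4}$$

**Lemma 2** *Uniformly for $(u,B)$ in compact sets,*
$$D_n(u,B)\xrightarrow{p}\tfrac12u^\top Au+\tfrac12\operatorname{tr}(B^\top AB).$$

*Proof.* The function $D_n$ is jointly convex in $(u,B)$. By the convexity lemma, it suffices to treat a fixed pair.

Let $D_n^0$ be the same sum with $w_i$ in place of $\hat w_i$. All terms are nonnegative, so Lemma 1(a) gives $D_n=\{1+o_p(1)\}D_n^0$. The terms of $D_n^0$ are independent and identically distributed, and $E(w\mid T,X,R)=R\,I[T<\nu]$. Write $a=X^\top(u+BW)$ and integrate over the error with the substitution $e=n^{-1/2}as$. This gives
$$E D_n^0=E\Big\{Ra^2\int_0^1(1-s)\,g_\nu(n^{-1/2}as\mid X)\,ds\Big\}\longrightarrow\tfrac12E\{Ra^2g(0\mid X)\},$$
by C1, C3(b) and dominated convergence. The limit equals $\tfrac12u^\top Au+\tfrac12\operatorname{tr}(B^\top AB)$.

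Jensen's inequality, the bounds $w\le1/c_0$ and $\Delta(e,h)\le|h|$, and the same substitution give
$$\operatorname{Var}D_n^0\le nE\{w^2\Delta(\epsilon,n^{-1/2}a)^2\}\le\frac{K\,E|a|^3}{2c_0\,n^{1/2}}\longrightarrow0 .$$
Chebyshev's inequality completes the proof. ∎

### A.3 Conclusion

Let $H$ be as in the theorem, or let $H=0$. Then $(nH)^{1/2}=O_p(1)$. By (4) and Lemma 2, uniformly for $u$ in compact sets,
$$\Psi_n(u):=\tilde Q(\beta_0+n^{-1/2}u,H)=\kappa_n+u^\top S_n+\tfrac12u^\top Au+o_p(1),$$
where $\kappa_n=Q(\beta_0)+\tfrac n2\operatorname{tr}(AH)$ does not depend on $u$.

Put $u_n=-A^{-1}S_n$, which is $O_p(1)$ by Lemma 1(b). For every $\eta>0$,
$$\min_{\|h\|=\eta}\{\Psi_n(u_n+h)-\Psi_n(u_n)\}=\tfrac12\lambda_{\min}(A)\,\eta^2+o_p(1).$$
By C2(a), this is positive with probability tending to one. When it is positive, the convex function $\Psi_n$ attains its minimum, and all its minimizers lie within $\eta$ of $u_n$.

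By Section 2.3, these minimizers are the possible values of $n^{1/2}(\hat\beta_{IS}-\beta_0)$, or of $n^{1/2}(\hat\beta_{NS}-\beta_0)$ when $H=0$. This proves existence and both expansions, and Lemma 1(b) gives the normal limit. ∎

**Remark 1** The theorem also holds if $P(T>\nu)=0$. In that case $g\le K$ almost everywhere, so $P(\epsilon>2\eta\mid X,\,T>t_0)\ge(1-\tau)/2$ for $\eta=(1-\tau)/(4K)$. Let $q$ be the essential supremum of $X^\top\beta_0$ given $T>t_0$, and put $\nu'=t_0+e^{q+\eta}$. Then $P(T>\nu')>0$, so $\nu'<\nu$ and $P(C\ge\nu')\ge c_0$. Also, C3(b) holds with $\nu'$.

These are the only properties of $\nu$ used in Lemma 1. Hence Lemma 1 holds with $\nu'$, with the same $V$, and the proof of Lemma 2 applies to the terms with $T_i<\nu'$. Every other nonzero term has $\epsilon_i\ge\eta$. It also has $\hat w_i\le n$, since telescoping gives $\hat G(Z_i)\ge1/n$ for an uncensored subject. By the normal tail bound, these terms add at most
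$$n^2E\big(n^{-1/2}M_c\|u+BW\|-\eta\big)_+\longrightarrow0$$
to $D_n(u,B)$. Section A.3 is unchanged.
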